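\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ls}{\lesssim}
\begin{document}
\title{Pair-interaction law for the eigenvalues\\ of wide Gaussian band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint distribution of all eigenvalues of a real or complex Gaussian band matrix is shown to be close, in total variation, to the Gibbs distribution of a gas on an interval with an explicit non-logarithmic pair interaction. The interaction is the inverse of the smoothed spectral correlator, as Jalabert, Pichard and Beenakker postulated for disordered metal particles. The band width must be at least $L^{1-\delta}$, where $L$ is the side of the periodic sample and $\delta>0$ is a small absolute constant. The dimension is arbitrary, and the entries outside the band may vanish.
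\end{abstract}

\section{Introduction}

Since Wigner and Dyson, the energy levels $x_1\le\dots\le x_N$ of a complex system have been pictured as a classical gas, with probability density proportional to
\begin{equation}\label{gas}
\exp\Big[-\beta\sum_{a<b}u(x_a,x_b)-\beta\sum_aV(x_a)\Big].
\end{equation}
For invariant ensembles this is exact, with $u(x,y)=-\ln|x-y|$. Br\'ezin and Zee \cite{BZ} found that the smoothed two-point correlator of such an ensemble depends on $V$ only through the two ends of the spectrum. Beenakker \cite{Bee} explained why: the correlator is $1/\beta$ times the inverse of the kernel $u$. Johansson \cite{Joh} proved the corresponding central limit theorem.

A disordered metal particle has a different correlator at level separations above the Thouless energy \cite{AS}. By Beenakker's argument, a change of $V$ cannot account for this. Jalabert, Pichard and Beenakker \cite{JPB} therefore \emph{assumed} that the form (\ref{gas}) persists, and inverted the correlator to find $u$. Their gas is the first example of a non-logarithmic interaction in the conclusion of Ref.~\cite{Bee}. The assumption says much more than a formula for a correlator: once the eigenvectors are integrated out, interactions of three or more levels must be negligible on every scale.

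Random band matrices are a standard model of such a particle. Their smoothed correlator was derived by Erd\H os and Knowles \cite{EK}; see also the central limit theorems for variance profiles in Refs.~\cite{AZ,LX}. Wigner-Dyson statistics of finitely many neighbouring levels are known at the edge \cite{Sod} and in the bulk \cite{BYY,YY,ER}, for much narrower bands than ours. These results do not determine the joint law of the spectrum. Finer comparisons have been made for mean-field ensembles, such as transport maps for weakly coupled several-matrix models \cite{FG} and extreme gaps of generalized Wigner matrices \cite{Bou}. To our knowledge, the form (\ref{gas}) has not been established for a band matrix.

In this paper we establish it, in total variation and for all $N$ levels at once, for wide Gaussian bands. Let $S$ be a symmetric $N\times N$ matrix with non-negative entries and unit row sums, and put
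\[
\theta_k=\Tr S^k .
\]
Let $H$ be real symmetric ($\beta=1$) or complex hermitian ($\beta=2$), with centred Gaussian entries that are independent up to symmetry. For $i\ne j$ we take $\E|H_{ij}|^2=S_{ij}$, with $\E H_{ij}^2=0$ if $\beta=2$. On the diagonal, $\E H_{ii}^2=2S_{ii}/\beta$. We call $S$ \emph{$\delta$-admissible} if
\begin{itemize}
\item[(a)] $NS_{ij}=1+\sum_{\nu=1}^{N^2}\sigma_\nu D_\nu(i)D_\nu(j)$, where each $D_\nu\in[-1,1]^N$ has zero sum and the real numbers $\sigma_\nu$ satisfy $\sum_\nu|\sigma_\nu|\le N^\delta$;
\item[(b)] $S$ has norm at most $1-N^{-\delta}$ on vectors of zero sum;
\item[(c)] $\theta_k\ge N^{-\delta}$ for all $k\ge1$, and $S_{ii}$ does not depend on $i$.
\end{itemize}

The main example is the band on the torus $(\mathbb Z/L\mathbb Z)^d$, with $d$ fixed and $N=L^d$ large:
\begin{equation}\label{band}
S_{ij}=(2W+1)^{-d}\,\one(|i-j|_\infty\le W),\qquad L^{1-\delta/3}\le W<L/2 .
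\end{equation}
Fourier expansion gives (a), with $\sum|\sigma_\nu|\le(CLW^{-1}\ln L)^d$, and (b), with a gap of order $(W/L)^2$. For (c), even $k$ give $\theta_k\ge1$. Odd $k$ give $\theta_k\ge c_d>0$, because $S\ge c_dS'^2$ entrywise, where $S'$ is the band of half the width.

For $x=2\cos\varphi$ define the Chebyshev polynomials $T_k(x)=2\cos k\varphi$ and $U_k(x)=\sin((k+1)\varphi)/\sin\varphi$. On the interval $\Lambda=[-2-N^{-1/3},\,2+N^{-1/3}]$ put
\begin{align}
u(x,y)&=-\ln|x-y|+w(x,y),\qquad w(x,y)=\sum_{k\ge1}\Big(\frac1{\theta_k}-1\Big)\frac{T_k(x)T_k(y)}{2k},\label{u}\\
V(x)&=\frac{Nx^2}{4\theta_2}+\frac12w(x,x)+\Big(\frac2\beta-1\Big)\sum_{k\ge1}\Big(1-\frac{\theta_k}{\theta_{2k}}\Big)\frac{T_{2k}(x)}{4k}.\label{V}
\end{align}
The series converge for small $\delta$ and large $N$, since
\begin{equation}\label{decay}
|\theta_k-1|\le N^\delta(1-N^{-\delta})^{k-1},\qquad \sup_\Lambda|T_k|\le2\exp(kN^{-1/6}).
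\end{equation}

\begin{theorem}\label{main}
There are absolute constants $\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\beta\in\{1,2\}$, and let $S$ be $\delta$-admissible. Then the total variation distance between the law of the ordered eigenvalues of $H$ and the gas (\ref{gas}) on $\Lambda$, with $u$ and $V$ given by Eqs.~(\ref{u}) and (\ref{V}), is at most $N^{-\delta}$.
\end{theorem}

On $[-2,2]$ one has $u(x,y)=\sum_kT_k(x)T_k(y)/(2k\theta_k)$. We shall see that the statistics $\Tr T_k(H)$ are asymptotically independent, with variances $2k\theta_k/\beta$. Thus $\beta u$ is the inverse of the smoothed covariance, and $\theta_k\equiv1$ is the Br\'ezin-Zee case. The term $w$ is not a small correction. For the band (\ref{band}) with $W/L\to0$, the trace alone shows that the distance from the spectrum of the Gaussian orthogonal or unitary ensemble tends to $1$. Nevertheless, all gaps can be compared with that ensemble simultaneously.

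\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the eigenvalues $\lambda_a$ of $H$ can be coupled with the eigenvalues $\mu_a$ of the Gaussian orthogonal or unitary ensemble so that the following holds with probability at least $1-N^{-\delta}$. There is a function $f$ with $|f(x)-x|+|f'(x)-1|\le N^{-0.9}$ on $[\mu_1,\mu_N]$ such that $\lambda_a=f(\mu_a)$ for every $a$.
\end{corollary}

In particular, the limit laws of the smallest gaps of the Gaussian ensembles \cite{BB,FTW} hold for these band matrices.

The main obstacle is that a band matrix has no mean-field Gaussian component. Adding one, however small, makes the law of the matrix singular with respect to the original law. We show that the law of the \emph{spectrum} nevertheless hardly changes in total variation (Lemma \ref{stab}). The new tool is Gaussian integration by parts along vector fields which stay inside the band and approximately rotate two neighbouring eigenvectors into each other.

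Several other ingredients are borrowed. We quote the local semicircle law from Ref.~\cite{EKYY}. The bootstrap for eigenvector overlaps adapts an idea of Cipolloni, Erd\H os and Schr\"oder \cite{CES}. The combination of a Stein identity with Ornstein-Uhlenbeck smoothing follows Ledoux, Nourdin and Peccati \cite{LNP}. The coupling of two Dyson Brownian motions is due to Bourgade, Erd\H os, Yau and Yin \cite{BEYY}. The passage from a Euclidean coupling of spectra to total variation, after a Gaussian increment, is also used by Chen and Li \cite{CL}. The change of variables in Lemma \ref{gasrigid} is standard for log-gases; see Ref.~\cite{BLS}.

\section{Method of eigenvector rotations}

\subsection{Notation and exact identities}

Throughout, $C$ denotes absolute constants. We write $X\ls Y$ or $X=O(Y)$ if $|X|\le C_\delta N^{C\delta}Y$. A quantity is \emph{negligible} if it is smaller than every power of $1/N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We put
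\[
K_0=\lfloor N^{2\delta}\rfloor,\qquad K=\lfloor N^\kappa\rfloor .
\]
The absolute constant $\kappa$ is chosen small first, and $\delta$ is then chosen much smaller. By Eq.~(\ref{decay}), $\theta_k-1$ is negligible for $k>K_0/2$. On $\Lambda$, the polynomials $T_k,U_k$ and their first few derivatives are bounded by $K^C$ for $k\le2K$, and are $\ls1$ for $k\le2K_0$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm.

Let $\rho$ be the semicircle density on $[-2,2]$, for which the $U_k$ are orthonormal. Define $\gamma_a$ by $\int_{-2}^{\gamma_a}\rho=(a-\frac12)/N$. A configuration $x$ is \emph{rigid} if $|x-\gamma|\ls N^{-1/2}$. It then lies in the interior of $\Lambda^N$, and
\begin{equation}\label{lin}
\sum_af(x_a)-N\int f\rho\ \ls\ \sup_\Lambda|f'| .
\end{equation}
The \emph{modes} of $x$ are
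\[
y_k=\sum_aT_k(x_a)-N\int T_k\rho=\tau_k-\tau_{k-2},\qquad \tau_j=\sum_aU_j(x_a)-N\delta_{j0},\quad\tau_{-1}=0 .
\]
Let $\bar y_k=(2/\beta-1)\theta_{k/2}$ and $\bar y_k^0=2/\beta-1$ for even $k$, and let both vanish for odd $k$. Denote by $p$ the law of the spectrum of $H$, by $q_0$ this law for $S_{ij}=1/N$, and by $q$ the gas of Theorem \ref{main}. Expanding the squares shows that
\begin{equation}\label{Q}
q\propto\one_{\Lambda^N}\,e^{-Q}q_0,\qquad Q=\sum_{k\ge1}\frac\beta{4k}\Big[\frac{(y_k-\bar y_k)^2}{\theta_k}-(y_k-\bar y^0_k)^2\Big].
\end{equation}
On $\Lambda^N$ the sum over $k>K_0$ and its gradient are negligible.

Identify the vectors $D_\nu$ with diagonal matrices, and put $v=2/(\beta N)$. As a Gaussian vector in the space of symmetric or hermitian matrices, $H$ has covariance $v\cS$, where
\[
\cS=1+\cT,\qquad \cT X=\sum_{\nu\ge1}\sigma_\nu D_\nu XD_\nu,\qquad\|\cT\|\le N^\delta .
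\]
Gaussian integration by parts reads
\begin{equation}\label{ibp}
\E\langle H,X(H)\rangle=v\,\E\dv(\cS X).
\end{equation}
Let $\cL_0=v\Delta-H\cdot\nabla$ and $\cL=\cL_0+v\Tr(\cT\nabla^2)$. The operator $\cL$ is symmetric with respect to the law of $H$.

Let $\phi_a$ be the eigenvectors of $H$, and put $P_a=\phi_a\phi_a^*$ and $D^\nu_{ab}=\phi_a^*D_\nu\phi_b$. Let $\Phi$ be a function of the spectrum, with gradient $\Phi'$ and Hessian $\Phi''$ in the variables $x_a$. Where the spectrum is simple, second-order perturbation theory gives
\begin{equation}\label{gen}
\cL\Phi=v\langle A,\Phi''\rangle+(F+\tilde F)\cdot\Phi',
\end{equation}
with
\begin{gather*}
A=1+Z,\qquad Z_{ac}=\langle P_a,\cT P_c\rangle=\sum_{\nu\ge1}\sigma_\nu|D^\nu_{ac}|^2,\qquad F_a=-x_a+\frac2N\sum_{b\ne a}\frac1{x_a-x_b},\\
\tilde F_a=\frac2N\sum_{b\ne a}\frac{\epsilon_{ab}}{x_a-x_b},\qquad
\epsilon_{ab}=\sum_{\nu\ge1}\sigma_\nu D^\nu_{aa}D^\nu_{bb}+\Big(\frac2\beta-1\Big)Z_{ab}.
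\end{gather*}
The same formula holds for $\cL_0$, with $Z=0$ and $\tilde F=0$.

We have $T_k'=kU_{k-1}$, and the divided difference of $U_{k-1}$ is $\sum_{j+l=k-2}U_j(x)U_l(y)$. Hence
\begin{align}
\sum_aU_{k-1}(x_a)F_a&=-y_k+\frac1N\sum_{j+l=k-2}\tau_j\tau_l-\frac1N\sum_aU'_{k-1}(x_a),\label{loop}\\
\frac1k\cL y_k&=-y_k+\sum_{j+l=k-2}\Big[\frac{\tau_j\tau_l}N+\sum_{\nu\ge1}\frac{\sigma_\nu}N\Tr D_\nu U_j(H)\,\Tr D_\nu U_l(H)+\Big(\frac2\beta-1\Big)\Gamma_{jl}\Big],\label{Ly}
\end{align}
where $\Gamma_{jl}=N^{-1}\sum_{a,c}A_{ac}U_j(x_a)U_l(x_c)$. In particular, for rigid $x$ and $k,l\le K$,
\begin{equation}\label{L0y}
\cL_0y_k=-k(y_k-\bar y_k^0)+O(K^C/N),\qquad v\,y_k'\cdot y_l'=\frac{2k^2}\beta\delta_{kl}+O(K^C/N).
\end{equation}

Finally, let $G(z)=(H-z)^{-1}$, $m(z)=\int\rho(x)(x-z)^{-1}dx$ and $\eta=|\operatorname{Im}z|$. The local semicircle law \cite[Theorem 2.3]{EKYY} gives, w.o.p.,
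\begin{gather}
\max_i|G_{ii}(z)-m(z)|\ls(N\eta)^{-1/2}\qquad(|\operatorname{Re}z|\le5,\ N^{-1+C\delta}\le\eta\le1),\label{LL}\\
\sup_E\Big|\#\{a:x_a\le E\}-N\int_{-\infty}^E\rho\Big|\ls1,\qquad\|H\|\le2+2N^{-1/2}.\label{count}
\end{gather}
That theorem has two parameters: the largest variance, which is $\ls1/N$, and the $\ell^\infty$ norm of $(1-m^2S)^{-1}$ on vectors of zero sum. For $|\xi|\le1$, conditions (a) and (b) and the identity $(1-\xi S)^{-1}=1+\xi S(1-\xi S)^{-1}$ give
\begin{equation}\label{inv}
\|(1-\xi S)^{-1}\|_{\ell^\infty\to\ell^\infty}\ls1\quad\text{on vectors of zero sum.}
\end{equation}
For $\beta=1$ the theorem is applied to $H/\sqrt{1+S_{11}}$, whose variances have unit row sums. The bounds (\ref{count}) follow from its averaged estimates as in Section 7 of Ref.~\cite{EKYY}; for the norm, take $\eta=N^{-0.7}$ in Eq.~(2.20) there. They imply that the spectrum is rigid, and that an interval of length $\eta\ge1/N$ contains $\ls N\eta$ eigenvalues.

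\subsection{Comparison of two distributions}

For a law $\pi$ of $N$ ordered points, let $\pi_t$ be its evolution under $\cL_0$. This is the law of the spectrum of $e^{-t}\operatorname{diag}(x)+(1-e^{-2t})^{1/2}H_0$, where $x\sim\pi$ and $H_0$ is an independent matrix from the Gaussian ensemble. We call $\pi$ \emph{rigid} if $x$ is rigid w.o.p., and \emph{stable} if
\[
\|\pi-\pi_t\|_{\rm TV}\ls N^{-1/672}+t^{1/2}\qquad(0<t\le1).
\]

\begin{lemma}\label{compare}
Let $\pi,\tilde\pi$ be rigid and stable. Suppose they have a coupling $(x,\tilde x)$ such that $\E\min(1,|y(x)-y(\tilde x)|)\ls K^CN^{-1/24}$, where $y=(y_1,\dots,y_K)$. Then $\|\pi-\tilde\pi\|_{\rm TV}\ls K^{-1/54}$.
\end{lemma}

\begin{proof}
Start from this coupling two solutions of Dyson's equation $dx_a=\sqrt{2v}\,dB_a+F_a\,dt$, with the same Brownian motions. They exist, are unique, do not collide, and have laws $\pi_t,\tilde\pi_t$ \cite[Section 4.3]{AGZ}. The difference $\xi=x-\tilde x$ satisfies
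\begin{equation}\label{energy}
\frac d{dt}|\xi|^2=-2|\xi|^2-4\mathcal E,\qquad\mathcal E=\frac1N\sum_{a<b}\frac{(\xi_a-\xi_b)^2}{(x_a-x_b)(\tilde x_a-\tilde x_b)}\ge0 .
\end{equation}
A stationary solution is rigid for all $t\le1$ w.o.p., by Eq.~(\ref{count}) on a fine grid of times and continuity of the matrix process. Distances between solutions decrease, so the same holds for $x$ and $\tilde x$.

Put $\Delta_k=y_k(x)-y_k(\tilde x)$. While both solutions are rigid, $\Delta_k$ has drift $-k\Delta_k+O(K^C/N)$ by Eq.~(\ref{L0y}), and its quadratic variation grows at rate $\ls K^C|\xi|^2/N\ls K^CN^{-2}$. Therefore, outside an event of probability $\ls K^CN^{-1/48}$, we have $|\Delta_k|\le2N^{-1/48}$ for all $k\le K$ and $t\le1$. Taylor expansion then gives
\begin{equation}\label{low}
\Big|\sum_aU_{k-1}(\gamma_a)\xi_a\Big|\le3N^{-1/48}\qquad(k\le K,\ t\le1).
\end{equation}

Divide the labels into $\ell=\lfloor K^{1/3}\rfloor$ consecutive blocks $I$ of nearly equal size, and let $\bar\xi$ be the block average of $\xi$. Each block occupies an interval of length at most $C\ell^{-2/3}$, so $|\xi-\bar\xi|^2\le C\ell^{-1/3}\mathcal E$. A Fej\'er mean in the angle $\varphi$ gives a polynomial $g_I$ of degree less than $K$, bounded by $1$ on $[-2,2]$, with $\sum_a|\one_I(a)-g_I(\gamma_a)|^2\le CN/K$. Its coefficients in the basis $U_j$ are at most $1$. By Eq.~(\ref{low}),
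\[
|\bar\xi|^2=\sum_I\frac{\langle\one_I,\xi\rangle^2}{|I|}\le\frac{C\ell^2}K|\xi|^2+K^CN^{-1-1/24}.
\]
Thus $|\xi|^2\le CK^{-1/9}\mathcal E+K^CN^{-1-1/24}$. Average this over $[0,t]$. Since $|\xi|$ decreases and $\int\mathcal E\,dt\ls1/N$ by Eq.~(\ref{energy}), we obtain
\[
N|\xi(t)|^2\ls K^{-1/9}t^{-1}+K^CN^{-1/24}.
\]

Two Gaussian matrices with covariance $v(1-e^{-2t})$ and means differing by $e^{-t}\operatorname{diag}(\xi)$ are at total variation distance at most $C(N/t)^{1/2}|\xi|$. So are their spectra. Hence
\[
\|\pi_{2t}-\tilde\pi_{2t}\|_{\rm TV}\ls K^{-1/18}t^{-1}+K^CN^{-1/48}t^{-1/2}.
\]
Take $t=K^{-1/27}$ with $\kappa$ small, and use stability.
\end{proof}

It remains to show that $p$ is stable, that $q$ is rigid and stable, and that their modes match. The next four subsections prove the first of these statements.

\subsection{Eigenvector overlaps}

Write $\tr=N^{-1}\Tr$, and abbreviate $G=G(z)$, $G'=G(z')$, $m=m(z)$, $m'=m(z')$. The matrix $S$ acts on diagonal matrices as it does on vectors.

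\begin{lemma}\label{eth}
There is an absolute constant $C_0$ with the following property. Let $D,B$ be deterministic traceless diagonal matrices of norm at most $1$. Let $|\operatorname{Re}z|,|\operatorname{Re}z'|\le4$ and $|\operatorname{Im}z|=|\operatorname{Im}z'|=\eta\in[N^{-1+C_0\delta},1]$. Then, w.o.p.\ and uniformly in these data,
\begin{equation}\label{two}
\tr GD\ls\frac1{N\sqrt\eta},\qquad \tr GDG'B-mm'\tr\big(D\,(1-mm'S)^{-1}B\big)\ls\frac1{\sqrt{N\eta}}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta$ and put $\psi=(N\eta)^{-1/2}$. Suppose that $|\tr GDG'B|\le\lambda$ w.o.p., uniformly in $D,B,z,z'$, for some deterministic $\lambda\ge1$. This is true for $\lambda=\eta^{-2}$. We shall bound the two expressions in Eq.~(\ref{two}) by $O(\psi^2\sqrt{\lambda\eta})$ and $O(\psi\lambda)$. By Eq.~(\ref{inv}), $\lambda$ can then be replaced by $N^{C_1\delta}(1+\psi\lambda)$, with $C_1$ absolute. If $C_0\ge2C_1+2$, finitely many repetitions give $\lambda\ls1$, and the lemma follows.

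\emph{Chains.} Cut $[-3,3]$ into intervals $I$ of length $\eta$, with spectral projections $P_I$. Positivity of $\operatorname{Im}G$ in the upper half plane and the hypothesis give $|P_IDP_J|\ls\eta\sqrt{N\lambda}$, first for real $D$ and then by linearity. Also $|P_I|\ls\sqrt{N\eta}$ and $\sum_I\|P_IG\|\ls1/\eta$. Let $B_1,\dots,B_k$ be deterministic diagonal matrices of norm $\ls1$, at least $j$ of them traceless. Inserting $\sum_IP_I$ at each resolvent, we find
\begin{equation}\label{chain}
\Tr(G_1B_1\cdots G_kB_k)\ls\eta^{-k}(\eta\sqrt{N\lambda})^j\times\begin{cases}1,&j\ge2,\\ \sqrt{N\eta},&j=1.\end{cases}
\end{equation}
Set $D_0=1$ and $\sigma_0=1$. Sums weighted by $S$ become chains through the identity
\[
\sum_{i,j}S_{ij}X_{ji}Y_{ij}=\frac1N\sum_{\nu\ge0}\sigma_\nu\Tr D_\nu XD_\nu Y .
\]

\emph{Integration by parts.} Let $\partial_{ij}$ differentiate in the $(i,j)$ entry alone, and put $\hat\partial_{ji}=\partial_{ji}+(2/\beta-1)\partial_{ij}$. For a matrix function $X$ let $\cU(X)=\tr HX-N^{-1}\sum S_{ij}\hat\partial_{ji}X_{ji}$. Then
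\[
\E[\cU(X)f]=\E[\mathcal C_Xf],\qquad\mathcal C_Xf=N^{-1}\sum_{i,j}S_{ij}X_{ji}\hat\partial_{ji}f .
\]
Suppose that w.o.p.\ $\cD=-m\,\cU(X)+O(\varepsilon)$ and $|\mathcal C_X\cD|+|\mathcal C_X\bar\cD|\ls\varepsilon^2$. Then for every fixed $r$, up to a negligible error and a constant depending on $r$,
\[
\E|\cD|^{2r}\ls\varepsilon\,\E|\cD|^{2r-1}+\varepsilon^2\,\E|\cD|^{2r-2}.
\]
Hence $\cD\ls\varepsilon$ w.o.p. We apply this twice, starting from $G=m-m(H+m)G$. Let $g,g',f$ be the diagonal parts of $G,G',GDG'$.

\emph{One resolvent.} With $X=GB$ we get
\[
\cD_1:=\tr\big(G\,(1-m^2S)B\big)=-m\,\cU(X)+m\tr\big((g-m)B\,S(g-m)\big)+\mathcal R_1 .
\]
The term $\mathcal R_1$ comes from $\partial_{ij}$ and occurs only for $\beta=1$, when $G$ is symmetric. It is $N^{-2}$ times a combination of chains with $(k,j)=(2,1)$. The terms $\mathcal C_X\cD_1$ and $\mathcal C_X\bar\cD_1$ are $N^{-3}$ times combinations of chains with $(k,j)=(3,2)$. In these counts $B$ is a traceless factor if $\nu=0$, and one of the two factors $D_\nu$ takes its place if $\nu\ge1$. By Eq.~(\ref{chain}), these terms allow $\varepsilon=\psi^2\sqrt{\lambda\eta}$.

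The middle term equals $m\sum_{\nu\ge0}\sigma_\nu\tr((g-m)D_\nu)\tr((g-m)BD_\nu)$. By Eq.~(\ref{LL}) it is $\ls\psi\lambda_1$, if $\lambda_1$ bounds $\tr GD$ uniformly over traceless $D$. Using Eq.~(\ref{inv}), we may therefore replace $\lambda_1$ by $O(\psi\lambda_1+\psi^2\sqrt{\lambda\eta})$. Equation (\ref{chain}) gives $\lambda_1\ls\sqrt{\lambda\eta}$ to start with, and two steps give $\lambda_1\ls\psi^2\sqrt{\lambda\eta}$.

\emph{Two resolvents.} With $X=GDG'B$ we get
\begin{align*}
\cD_2:={}&\tr\big(f\,(1-mm'S)B\big)-mm'\tr DB\\
={}&-m\,\cU(X)+m\tr\big(DB(g'-m')\big)+\mathcal R_2\\
&+m\sum_{\nu\ge0}\sigma_\nu\Big[\tr\big((g-m)D_\nu\big)\tr(fBD_\nu)+\tr(fD_\nu)\tr\big((g'-m')BD_\nu\big)\Big].
\end{align*}
Here $\mathcal R_2$ is $N^{-2}$ times a combination of chains with $(k,j)=(3,2)$, so $\mathcal R_2\ls\psi^2\lambda$. The terms $\mathcal C_X\cD_2$ and $\mathcal C_X\bar\cD_2$ are $N^{-3}$ times combinations of chains with $(k,j)=(5,4)$, so they are $\ls\psi^2\lambda^2$.

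In the last line, the first product with $\nu=0$ and the second with $\nu\ge1$ are $\ls\psi\lambda$. The remaining products are $\ls\lambda_1\sqrt{\lambda/\eta}\ls\psi^2\lambda$, by Eq.~(\ref{chain}) with $(k,j)=(2,1)$. Hence $\cD_2\ls\psi\lambda$. Replacing $B$ by $(1-mm'S)^{-1}B$ completes the proof.
\end{proof}

By continuity and a union bound, Eq.~(\ref{two}) holds w.o.p.\ for all allowed $z,z'$ and all $D=B=D_\nu$, $\nu\ge1$, simultaneously. These bounds and Eq.~(\ref{count}) persist, with larger constants, under perturbations of $H$ of size $N^{-10}$. Mollification therefore gives a smooth cutoff $0\le\chi(H)\le1$ with three properties:
\begin{itemize}
\item the bounds hold on its support;
\item w.o.p., $\chi=1$ in a neighbourhood of $H$;
\item its first and second derivatives are at most $N^C$.
\end{itemize}
Thus $\E|\nabla\chi|$ and $\E|\cL\chi|$ are negligible. In particular,
\begin{equation}\label{stat}
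|\E[\chi\cL\Phi]|=|\E[\Phi\cL\chi]|\le(\text{negligible})\times\sup_{\chi>0}|\Phi| .
\end{equation}

Until the end of Section \ref{secstab}, pointwise estimates refer to the support of $\chi$. The smallest $\eta$ in Eq.~(\ref{two}) gives $D^\nu_{ab}\ls N^{-1/2}$ for all $a,b$. Therefore
\begin{equation}\label{tensor}
\phi_a^*\,\cT(\phi_c\phi_d^*)\,\phi_b\ls1/N\quad\text{for all }a,b,c,d,\qquad Z_{ab}\ls1/N,\qquad\epsilon_{ab}\ls1/N .
\end{equation}

\subsection{Level repulsion}

Put $h_a=1+N^{-1}\sum_{b\ne a}|x_a-x_b|^{-1}$, so that $|F|\ls|h|$ and $|\tilde F|\ls|h|/N$.

\begin{lemma}\label{rep}
We have $\E[\chi|h|]\ls N^{1/2}$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1$ put $[s]=(s^2+\varepsilon^2)^{1/2}$, $f(s)=[s]^\delta$ and $s_{ab}=x_a-x_b$. The function $\Phi=\sum_{a<b}f(s_{ab})$ is smooth in $H$. Let $\Sigma=\sum_{a<b}[s_{ab}]^{\delta-2}$.

We first bound $\cL_0\Phi$ from below. The confining force contributes at least $-CN^2$. The terms involving two levels give
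\[
\frac4N\sum_{a<b}\Big(\frac{f''(s_{ab})}\beta+\frac{f'(s_{ab})}{s_{ab}}\Big)\ge\frac{4\delta^2}N\Sigma .
\]
Three levels with successive distances $s,r$ contribute
\[
\frac2N\,\frac{(s+r)^2f'(s+r)-s^2f'(s)-r^2f'(r)}{sr(s+r)},
\]
which is non-negative because $sf'(s)$ increases for $s>0$.

Next consider $\cL-\cL_0$. By Eq.~(\ref{tensor}), $v\langle Z,\Phi''\rangle\ls N^{-2}\Sigma$ and
\[
\tilde F\cdot\Phi'\ls N^{-2}\sum_{a<b}\sum_c\frac{|f'(s_{ac})-f'(s_{bc})|}{|s_{ac}-s_{bc}|}.
\]
The terms with $c\in\{a,b\}$ give $O(N^{-2}\Sigma)$. In the others, label the pair so that $|s_{bc}|\le|s_{ac}|$. The quotient is then at most $C[s_{bc}]^{\delta-1}/[s_{ac}]$. By Eq.~(\ref{count}), its sum over $a$ is $\ls[s_{bc}]^{\delta-2}+N[s_{bc}]^{\delta-1}$. Since $N[s]^{\delta-1}\le N^{1/2}[s]^{\delta-2}+N^{3/2}[s]^\delta$, we get $\tilde F\cdot\Phi'\ls N^{-3/2}\Sigma+N^{3/2}$.

Altogether $\cL\Phi\ge\delta^2\Sigma/N-CN^2$, and by continuity this holds also at multiple eigenvalues. Apply Eq.~(\ref{stat}) and let $\varepsilon\to0$. The result is
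\[
\E\Big[\chi\sum_{a<b}|Ns_{ab}|^{\delta-2}\Big]\ls N .
\]
By Eq.~(\ref{count}) and monotonicity of $\ell^r$ norms, $|h|\ls N^{1/2}+(\sum_{a<b}|Ns_{ab}|^{\delta-2})^{1/(2-\delta)}$. Jensen's inequality finishes the proof.
\end{proof}

It follows that Eq.~(\ref{ibp}) applies to $\chi X$ whenever $X$ is bounded, is smooth where the spectrum is simple, and satisfies $|\nabla X|\le C_N|h|$. To see this, cut off gaps smaller than $\varepsilon$. The extra term is at most $C_N\E[\chi|h|;\ \text{some gap}\le\varepsilon]$, which tends to zero. All vector fields below are of this kind.

We also record how $Z$ varies. Suppose the off-diagonal entries of a matrix $E$ in the basis $\phi_a$ are at most $\varepsilon$. First-order perturbation theory and Eq.~(\ref{tensor}) bound the derivative in the direction $E$:
\begin{equation}\label{dZ}
\nabla_EZ_{cd}\ls\varepsilon(h_c+h_d).
\end{equation}

\subsection{Rotating neighbouring eigenvectors}

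Equation (\ref{tensor}) gives $|Z|\ls1$, which just fails to make the change of diffusion matrix in Eq.~(\ref{gen}) small. We split $Z=\bar Z+Y$, where
\[
\bar Z_{ac}=\frac1N\sum_{k\le K_0}(\theta_k-1)U_{k-1}(x_a)U_{k-1}(x_c),
\]
and show that $Y$ averages out. By Eq.~(\ref{lin}), the vectors $N^{-1/2}(U_{k-1}(x_a))_a$, $k\le K_0$, are orthonormal up to $O(1/N)$. Together with condition (c) and Eq.~(\ref{loop}), this gives
\begin{equation}\label{Zbar}
1+\bar Z\ge\tfrac12N^{-\delta},\qquad|\bar ZF|\ls N^{-1/2}.
\end{equation}

Let $N^{1/112}\le M\le N^{1/4}$. Divide the labels into consecutive blocks of sizes between $M$ and $3M$. Let $\Pi$ be the orthogonal projection that averages over each block, and put $R=(1-\Pi)Z$. Let $\omega_a$ be the diameter of the set of eigenvalues in the block of $a$. Rigidity gives
\begin{equation}\label{omega}
\omega_a\ls N^{-1/2},\qquad\sum_a\omega_a^2\ls M^2/N .
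\end{equation}

\begin{lemma}\label{rot}
The following estimates hold.
\begin{itemize}
\item[(i)] $|\Pi Z\Pi-\bar Z|\ls M^{-1/6}$.
\item[(ii)] For a smooth real matrix function $\Psi$ of the eigenvalues,
\[
\E[\chi\langle R,\Psi\rangle]\ls N^{-1/4}\sup|\Psi|+MN^{-3/2}\sup|\Psi'| .
\]
\item[(iii)] $\E[\chi\Tr Y^4]\ls N^{-1/6}$. In particular, $\E[\chi\|Y\|]\ls N^{-1/24}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $D=B=D_\nu$ in Eq.~(\ref{two}) and sum with weights $\sigma_\nu$. By condition (a), the deterministic terms add up to $\sum_{k\ge1}(\theta_k-1)(mm')^k$. By Eq.~(\ref{count}),
\[
\frac1N\sum_a\frac{U_{k-1}(x_a)}{x_a-z}=-(-m)^k+O\Big(\frac1{N\eta}\Big)\qquad(k\le K_0).
\]
Therefore
\begin{equation}\label{Yres}
\sum_{a,c}\frac{Y_{ac}}{(x_a-z)(x_c-z')}\ls N(N\eta)^{-1/2}.
\end{equation}
Cut $[-3,3]$ into intervals, one containing the eigenvalues of each block $I$. Let $g_I$ be the Poisson integral, at height $\eta$, of the indicator of that interval. Integrating Eq.~(\ref{Yres}) gives
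\[
\sum_{I,J}\Big|\sum_{a,c}Y_{ac}g_I(x_a)g_J(x_c)\Big|\ls N(N\eta)^{-1/2}.
\]
Each of the $O(N/M)$ end points contributes $O(N\eta)$ to $\sum_{I,a}|g_I(x_a)-\one_I(a)|$. Since $Y_{ac}\ls1/N$, we obtain
\[
\sum_{a,c}|(\Pi Y\Pi)_{ac}|\ls N(N\eta)^{-1/2}+N^2\eta/M .
\]
Choose $N\eta=M^{2/3}$. Multiplying by the bound $O(1/N)$ on the entries gives $|\Pi Y\Pi|^2\ls M^{-1/3}$. Also $|\Pi\bar Z\Pi-\bar Z|\ls N^{-1/2}$ by Eq.~(\ref{omega}). This proves (i).

For the other parts, put $B^c=\cT P_c$, with entries $B^c_{ab}=\phi_a^*B^c\phi_b\ls1/N$. For $a\ne b$ in one block, and any $c$, define the vector field
\[
X_{abc}=(x_a-x_b)(P_aB^cP_b+P_bB^cP_a).
\]
It is orthogonal to $H$. We claim that $\dv(\cS X_{abc})=\beta(Z_{bc}-Z_{ac})+r_{abc}$, where
\begin{equation}\label{r}
r_{abc}\ls N^{-1}\one(c\in\{a,b\})+N^{-3/2}(h_a+h_b+h_c).
\end{equation}

Consider first $\dv X_{abc}$. Let $J_1$ be the infinitesimal rotation $(\dot\phi_a,\dot\phi_b)=(\phi_b,-\phi_a)$ at fixed eigenvalues. For $\beta=2$, let $J_2$ be the rotation $(\dot\phi_a,\dot\phi_b)=(i\phi_b,i\phi_a)$. Then
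\[
X_{abc}=(\operatorname{Re}B^c_{ba})J_1+(\operatorname{Im}B^c_{ba})J_2 .
\]
Lebesgue measure on matrices is a product of Haar measure and a measure on the eigenvalues, and the rotations preserve both. Hence $\dv X_{abc}=J_1\operatorname{Re}B^c_{ba}+J_2\operatorname{Im}B^c_{ba}$. If $c\notin\{a,b\}$, the rotations fix $B^c$, and each of the $\beta$ terms equals $B^c_{bb}-B^c_{aa}=Z_{bc}-Z_{ac}$. Otherwise each term is $O(1/N)$.

It remains to bound $\dv(\cT X_{abc})=\sum_E\langle\nabla_EX_{abc},\cT E\rangle$. Use the orthonormal basis formed by the $P_d$ and by the off-diagonal unit matrices in the planes $(\phi_d,\phi_e)$. Differentiating $x_a-x_b$ gives $O(N^{-2})$. For $d\in\{a,b,c\}$, the projection $P_d$ varies only if $E$ is off-diagonal in a plane $(\phi_d,\phi_e)$, and then $\nabla_EP_d=E/(x_d-x_e)$. The resulting term contains two factors bounded by Eq.~(\ref{tensor}), so it is $\ls\omega_aN^{-2}/|x_d-x_e|$. The sum over $e$ is $\ls\omega_ah_d/N$. This proves Eq.~(\ref{r}).

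Now apply Eq.~(\ref{ibp}) to $\chi\sum\Pi_{ab}\Psi_{ac}X_{abc}$, where $\Psi$ may depend on all of $H$. We have $\sum_b\Pi_{ab}(Z_{bc}-Z_{ac})=-R_{ac}$. The matrix with entries $\sum_b\Pi_{ab}r_{abc}$ has Euclidean norm $\ls(M/N)^{1/2}+|h|/N$. By Lemma \ref{rep},
\begin{equation}\label{master}
\beta\,\E[\chi\langle R,\Psi\rangle]=\E\Big[\chi\sum_{a\ne b}\sum_c\Pi_{ab}\nabla_{\cS X_{abc}}\Psi_{ac}\Big]+O\big(N^{-1/4}\sup_{\chi>0}|\Psi|\big).
\end{equation}

(ii) The derivative of $x_e$ in the direction $\cS X_{abc}$ is $\langle P_e,\cT X_{abc}\rangle\ls\omega_aN^{-2}$. After averaging over $b$, this is a tensor in $(a,c,e)$ of norm $\ls MN^{-3/2}$, by Eq.~(\ref{omega}). Apply the Cauchy-Schwarz inequality in Eq.~(\ref{master}).

(iii) Take $M=N^{1/4}$ and $\Psi=RR^{\rm T}R$, so that $\langle R,\Psi\rangle=\Tr(R^{\rm T}R)^2$. All entries of $R$, $R^{\rm T}R$, $RR^{\rm T}$ and $\Psi$ are $\ls1/N$. The entries of $\cT X_{abc}$ are $\ls N^{-5/2}$. By Eq.~(\ref{dZ}) and Lemma \ref{rep}, this part of the direction contributes $O(N^{-1/2})$ to Eq.~(\ref{master}).

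The direction $X_{abc}$ itself changes only $P_a$ and $P_b$. With $\one_a$ denoting a coordinate vector, it gives
\[
\dot R=(\one_a-\one_b)g^{\rm T}+(1-\Pi)g\,(\one_a-\one_b)^{\rm T},\qquad g_e=2\operatorname{Re}(B^c_{ab}B^e_{ba})\ls N^{-2}.
\]
The product rule yields
\[
\dot\Psi_{ac}=(g^{\rm T}R^{\rm T}R)_c+O\big(N^{-3}+N^{-2}\one(c\in\{a,b\})\big).
\]
The error terms contribute $O(1/N)$. The main term contributes
\[
2\sum_d\sum_{a\ne b}\Pi_{ab}\Big|\phi_a^*\,\cT\Big(\sum_cR_{dc}P_c\Big)\phi_b\Big|^2\le\frac2M\|\cT\|^2|R|^2\ls\frac1M .
\]
Thus $\E[\chi\Tr(R^{\rm T}R)^2]\ls N^{-1/4}$. Finally,
\begin{equation}\label{Ysplit}
Y=R+\Pi R^{\rm T}+(\Pi Z\Pi-\bar Z).
\end{equation}
Part (i) and the triangle inequality for the Schatten $4$-norm give (iii).
\end{proof}

\subsection{Stability of the spectrum}\label{secstab}

\begin{lemma}\label{stab}
The law $p$ is stable.
\end{lemma}

\begin{proof}
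Let $\Phi$ be a continuous function of the spectrum with $|\Phi|\le1$, and put $\Phi_t=e^{t\cL_0}\Phi$. The derivatives of a Gaussian convolution are multiples of Hermite coefficients. Bessel's inequality in matrix space, followed by restriction to diagonal matrices, gives
\begin{equation}\label{smooth}
|\Phi_t^{(j)}|\le C(N/t)^{j/2}\qquad(j=1,2,3).
\end{equation}
We must bound $\E[\Phi_t-\Phi]$, where $\partial_t\Phi_t=\cL_0\Phi_t$.

Let $\nabla_a$ be the derivative in the direction $\cS P_a$, so that $\nabla_ax_c=A_{ac}$. Equation (\ref{ibp}), applied to $\chi\sum_a\xi_aP_a$, becomes
\begin{equation}\label{first}
\E\Big[v\sum_a\nabla_a(\chi\xi_a)+\chi\,(F+\tilde F)\cdot\xi\Big]=0 .
\end{equation}
We treat times below and above $t_0=N^{-2+1/48}$ differently.

\emph{Times $t\le t_0$.} Let $\zeta$ be a fixed smooth function of $N^{1/12}\Tr Y^4$, with values in $[0,1]$, equal to $1$ below $1$ and to $0$ above $2$. By Lemma \ref{rot}(iii), $\E[1-\chi\zeta]\ls N^{-1/12}$. On the support of $\chi\zeta$ we have $\|Y\|\le2N^{-1/48}$, and hence $\|A^{-1}\|\ls1$ by Eq.~(\ref{Zbar}).

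Take $\xi=\zeta A^{-1}\Phi_t'$ in Eq.~(\ref{first}). The second derivatives of $\Phi_t$ combine into its Laplacian, and we obtain $\E[\chi\zeta\cL_0\Phi_t]=\E[\mathcal F\cdot\Phi_t']$, where
\[
\mathcal F_d=\chi\zeta\,\big(A^{-1}(\bar ZF+YF-\tilde F)\big)_d-v\sum_a\nabla_a\big(\chi\zeta\,(A^{-1})_{ad}\big).
\]
The first vector has norm $\ls\chi N^{-1/48}|h|$. For the second, Eq.~(\ref{dZ}) gives $|\nabla_aZ|\ls N^{-1/2}|h|$, and the same bound holds for $\nabla_a\bar Z$. Hence $|\nabla_aA^{-1}|\ls N^{-1/2}|h|$ and $\nabla_a\zeta\ls N^{1/12-1/2}|h|$. The second vector therefore has norm $\ls\chi N^{-1/2}|h|+|\nabla\chi|$.

By Lemma \ref{rep}, $\E|\mathcal F|\ls N^{1/2-1/48}$. Integration over time gives
\begin{equation}\label{short}
\E[\Phi_t-\Phi]\ls N^{-1/12}+N^{1-1/48}t_0^{1/2}\ls N^{-1/96}\qquad(t\le t_0).
\end{equation}

\emph{Times $t\ge t_0$.} By Eqs.~(\ref{gen}) and (\ref{stat}), up to a negligible error,
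\begin{equation}\label{three}
-\E[\chi\cL_0\Phi_t]=\E[\chi\tilde F\cdot\Phi_t']+v\,\E[\chi\langle Y,\Phi_t''\rangle]+v\,\E[\chi\langle\bar Z,\Phi_t''\rangle].
\end{equation}
The first term is $\ls t^{-1/2}$, by Lemma \ref{rep} and Eq.~(\ref{smooth}).

For the second term take $M=N^{1/112}$ and use Eq.~(\ref{Ysplit}). Apply Lemma \ref{rot}(i), and Lemma \ref{rot}(ii) with $\Psi=\Phi_t''(1+\Pi)$. The term is $\ls M^{-1/6}t^{-1}+MN^{-1}t^{-3/2}$.

For the third term, define $\tilde Z$ like $\bar Z$, with $1-1/\theta_k$ in place of $\theta_k-1$. Approximate orthonormality gives $|(1+\bar Z)\tilde Z-\bar Z|\ls1/N$, so $|A\tilde Z-\bar Z|\ls\|Y\|+1/N$. Replacing $\bar Z$ by $A\tilde Z$ thus costs $O(N^{-1/24}t^{-1})$. Equation (\ref{first}) with $\xi=\tilde Z\Phi_t'$ gives, up to a negligible error,
\[
v\,\E[\chi\langle A\tilde Z,\Phi_t''\rangle]=-\E\Big[\chi\sum_d\Big(v\sum_{a,c}A_{ac}\,\partial_c\tilde Z_{ad}+\big(\tilde Z(F+\tilde F)\big)_d\Big)\partial_d\Phi_t\Big].
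\]
The derivative $\partial_c\tilde Z_{ad}$ is $\ls1/N$, and vanishes unless $c\in\{a,d\}$. So the term containing it is $\ls1/N$ for each $d$. Also $|\tilde ZF|\ls N^{-1/2}$ by Eq.~(\ref{loop}), and $|\tilde Z\tilde F|\ls|h|/N$. The right-hand side is therefore $\ls t^{-1/2}$.

Integrating Eq.~(\ref{three}) from $t_0$ to $t\le1$, we find
\[
\E[\Phi_t-\Phi_{t_0}]\ls t^{1/2}+M^{-1/6}+MN^{-1}t_0^{-1/2}\ls t^{1/2}+N^{-1/672}.
\]
Together with Eq.~(\ref{short}), this proves the lemma.
\end{proof}

\subsection{The gas}

The term $w$ in Eq.~(\ref{u}) may cancel almost all of the logarithmic repulsion at long distances. Rigidity of $q$ therefore needs a proof that keeps the sharp constant in the Coulomb energy.

\begin{lemma}\label{gasrigid}
The law $q$ is rigid and stable.
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation under $q_0$. Put $\varepsilon=N^{-\delta}/12$ and $\cN(y)=\sum_{k\le K_0}\beta y_k^2/(4k)$. Let $\cN_+$ be the same sum over $k\le2K_0$. Since $N^{-\delta}\le\theta_k\le2N^\delta$, we have $-Q\le(1-3\varepsilon)\cN+O(1)$ on $\Lambda^N$. We first show that
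\begin{equation}\label{expmom}
\E_0\big[\one_{\Lambda^N}e^{(1-2\varepsilon)\cN}\big]\le e^{O(1)} .
\end{equation}

\emph{Large modes.} Write $\Lambda=[-2b,2b]$ and $r=1-N^{-2}$. The inequality $|1-re^{i\omega}|^2\ge r|1-e^{i\omega}|^2$ gives
\[
-\ln|x-x'|\ge\ln\frac rb+\sum_{k\ge1}\frac{r^k}{2k}T_k(x/b)T_k(x'/b)\qquad(x,x'\in\Lambda).
\]
The kernel on the right is at most $C\ln N$, and its integral against $\rho$ differs from that of the left side by at most $C/N$. Sum over pairs and expand around $N\rho$. We use three classical facts: $x^2/2-2\int\ln|x-x'|\rho(x')dx'\ge1$, the logarithmic energy of $\rho$ is $1/4$, and the Gaussian partition function has logarithm $-3\beta N^2/8$ up to $CN\ln N$ by Selberg's formula \cite{AGZ}. The change of basis from $T_k(x/b)$ to $T_k(x)$, for $k\le2K_0$, is $1+O(N^{-1/3})$. It follows that the density of $q_0$ on $\Lambda^N$ is at most
\[
\exp[CN\ln N-(1-\varepsilon)\cN_+].
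\]
Hence in Eq.~(\ref{expmom}) we may restrict to $\mathcal A=\Lambda^N\cap\{|y_k|\le N^{2/3}\text{ for all }k\le2K_0\}$.

\emph{Moderate modes.} For $s\in\mathbb R^{K_0}$ define
\begin{equation}\label{fs}
f_s(x)=x+\frac{g(x)}N,\qquad g=\sum_{k\le K_0}\frac{s_k}kU_{k-1}.
\end{equation}
If $|s|\le N^{3/4}$, this map is increasing on $\Lambda$. Apply it to each particle, and let $\mathcal J(x)=q_0(f_sx)\prod_af_s'(x_a)/q_0(x)$. A change of variables gives $\E_0[\one_{\mathcal A}\mathcal J]\le1$. Taylor expansion yields
\[
\ln\mathcal J=\frac\beta2\sum_ag(x_a)F_a-\frac\beta{4N}\sum_ag(x_a)^2-\frac\beta{4N^2}\sum_{a\ne b}\Big(\frac{g(x_a)-g(x_b)}{x_a-x_b}\Big)^2+O\Big(|s|+\frac{|s|^3}N\Big).
\]
On $\mathcal A$ the two quadratic terms can be replaced by integrals against $\rho$, with error $O(N^{-1/3}|s|^2)$. They then add up to $-\cN(s)$. The linear term is evaluated by Eq.~(\ref{loop}). We obtain
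\[
\ln\mathcal J=-\sum_{k\le K_0}\frac\beta{2k}s_ky_k-\cN(s)+O\big(|s|+N^{-1/4}|s|^2+N^{-1/3}\cN(y)\big).
\]
Therefore
\[
\E_0\Big[\one_{\mathcal A}\exp\Big(-\sum_{k\le K_0}\frac\beta{2k}s_ky_k-\varepsilon\cN(y)\Big)\Big]\le\exp\big[(1+\varepsilon)\cN(s)+O(1)\big].
\]
For $|s|>N^{3/4}$ the same bound follows directly from the definition of $\mathcal A$. Average it over independent centred Gaussians $s_k$ of variance $(1-\varepsilon)2k/\beta$. The left side becomes $\E_0[\one_{\mathcal A}e^{(1-2\varepsilon)\cN}]$, and the right side becomes $\varepsilon^{-K_0}e^{O(1)}$. This proves Eq.~(\ref{expmom}).

\emph{Rigidity.} Since $Q\ls1$ on rigid configurations, the normalization in Eq.~(\ref{Q}) is at least $e^{-O(1)}$. H\"older's inequality gives $q(\mathcal B)\le e^{O(1)}q_0(\mathcal B)^\varepsilon$ for every event $\mathcal B$. The spectrum is a $1$-Lipschitz function of the matrix, and $q_0$ is rigid. Gaussian concentration therefore gives $q_0(\sqrt N|x-\gamma|>N^{C\delta}+t)\le e^{-t^2/4}$. Hence $q$ is rigid.

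\emph{Stability.} Lift $q$ to an invariant law on matrices. Let $\chi_q$ be a cutoff to rigid configurations, constructed like $\chi$. Integration by parts gives
\[
\E_q[\chi_q\cL_0\Phi_t]=v\,\E_q\langle\chi_q\nabla Q-\nabla\chi_q,\nabla\Phi_t\rangle .
\]
On rigid configurations each $\partial_aQ$ is $\ls1$, so $|\nabla Q|\ls N^{1/2}$. By Eq.~(\ref{smooth}) the right side is $\ls t^{-1/2}$. Integrate over $t$.
\end{proof}

\subsection{Gaussian modes and end of the proof}

\begin{lemma}\label{clt}
Let $\hat y_1,\dots,\hat y_K$ be independent Gaussians with means $\bar y_k$ and variances $2k\theta_k/\beta$. Under each of $p$ and $q$, the vector $y$ can be coupled with $\hat y$ so that $\E\min(1,|y-\hat y|)\ls K^CN^{-1/24}$.
\end{lemma}

\begin{proof}
On the support of $\chi$, the decomposition $A=1+\bar Z+Y$ gives
\[
\Gamma_{jl}=\theta_{j+1}\delta_{jl}+O\big(K^C(\|Y\|+1/N)\big)\qquad(j,l<K).
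\]
Also $\Tr D_\nu U_j(H)\ls K^C$. To see this, apply Cauchy's formula on the rectangle at distance $K^{-2}$ from $[-2,2]$. Use the first bound in Eq.~(\ref{two}) where $\eta\ge N^{-1+C_0\delta}$, and $\|G\|\le2K^2$ elsewhere.

By Eqs.~(\ref{gen}) and (\ref{Ly}), $\cL$ therefore acts on functions of $y$ as
\[
\mathcal G=\sum_{k\le K}r_k\Big[\frac{2k\theta_k}\beta\frac{\partial^2}{\partial y_k^2}-(y_k-\bar y_k)\frac\partial{\partial y_k}\Big],\qquad r_k=k,
\]
with errors $O(K^C(\|Y\|+1/N))$ in the coefficients. For $q$ we use instead the symmetric operator $\cL_0-v\nabla Q\cdot\nabla$ and the cutoff $\chi_q$. By Eqs.~(\ref{Q}) and (\ref{L0y}), this operator acts as $\mathcal G$ with $r_k=k/\theta_k$, with errors $O(K^C/N)$. In both cases $\mathcal G$ is an Ornstein-Uhlenbeck generator whose invariant law is that of $\hat y$.

Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $f_t=e^{t\mathcal G}f$. The first derivatives of $f_t$ are at most $1$, and its second derivatives are $\ls1+t^{-1/2}$. Equation (\ref{stat}) and Lemma \ref{rot}(iii) give
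\[
\frac d{dt}\E[\chi f_t(y)]\ls K^CN^{-1/24}(1+t^{-1/2}),
\]
and the same holds for $q$. At $t=N^{3\delta}$, the difference $f_t(y)-\E f(\hat y)$ is negligible on rigid configurations. Integrate up to that time and use Kantorovich duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The law $p$ is rigid by Eq.~(\ref{count}) and stable by Lemma \ref{stab}. The law $q$ is rigid and stable by Lemma \ref{gasrigid}. Their modes match by Lemma \ref{clt}. Lemma \ref{compare} gives $\|p-q\|_{\rm TV}\le C_\delta N^{C\delta-\kappa/54}$, which is at most $\frac12N^{-\delta}$ for $\delta$ small and $N$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $x\sim q$. Let $\mu$ have the law $q_0$ conditioned on $\Lambda^N$, which is the gas for $\theta_k\equiv1$ and differs negligibly from $q_0$. For $k\le K_0$ take independent Gaussians $s_k$, with mean $\bar y_k^0$ and variance $2k/\beta$, and $\tilde s_k$, with mean $\bar y_k$ and variance $2k\theta_k/\beta$. Condition them on the overwhelming event $|s|+|\tilde s|\ls1$. We compare the configurations $f_sx$ and $f_{\tilde s}\mu$, with the maps of Eq.~(\ref{fs}).

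Both are rigid. Given $s$, the logarithm of the density of $f_sx$ relative to $q_0$ is, up to a constant, $-(Q+\ln\mathcal J)\circ f_s^{-1}$. Its partial derivatives are $\ls1$ on rigid configurations, since $\ln\mathcal J$ is a sum of smooth one-body terms of size $O(1)$ and smooth two-body terms of size $O(1/N)$. The last step in the proof of Lemma \ref{gasrigid} shows that this law is stable, and so is its average over $s$. The same holds for $f_{\tilde s}\mu$.

For $k\le K$ we have $y_k(f_sx)=y_k(x)+s_k+O(K^C/N)$, with $s_k=0$ for $k>K_0$. By Lemma \ref{clt}, the modes of the two configurations are close to the same Gaussian law, up to negligible differences in the parameters for $k>K_0$. Lemma \ref{compare} and Theorem \ref{main} now give a coupling in which $\lambda=x$ and $f_sx=f_{\tilde s}\mu$ with probability at least $1-N^{-\delta}$. The map $f=f_s^{-1}\circ f_{\tilde s}$ differs from the identity by $O(1/N)$ in $C^1$.
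\end{proof}

\section{Conclusion}

For wide Gaussian bands, the smoothed mean and two-point correlator determine the entire joint distribution of the levels, up to a vanishing error in total variation. The rule of Ref.~\cite{Bee}, which obtains the correlator by inverting the interaction, can in this setting be run backwards, as was done in Ref.~\cite{JPB}.

Inside the spectrum, with $x=2\cos\varphi$ and $y=2\cos\varphi'$, the interaction (\ref{u}) is
\[
u(x,y)=g(\varphi-\varphi')+g(\varphi+\varphi'),\qquad g(\omega)=\sum_{k\ge1}\frac{\cos k\omega}{k\,\Tr S^k}.
\]
The sample thus enters only through the return probabilities of a classical random walk. A formal continuum evaluation, which is not used above, makes contact with Ref.~\cite{JPB}. For the band (\ref{band}) one has $\Tr S^k\approx\sum_{n\in\mathbb Z^d}\exp(-kE_c|n|^2)$, with Thouless energy $E_c\propto(W/L)^2$. Then $g$ is logarithmic for $\omega\ll E_c$. For $E_c\ll\omega\ll1$ its leading term is $\Gamma(d/2)\cos(\pi d/4)(E_c/\pi\omega)^{d/2}$, which is repulsive for $d=1$ and attractive for $d=3$. Theorem \ref{main} allows $E_c$ to vanish as a small power of $N$, so it covers both ranges.

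The restrictions are that the entries are Gaussian, that $\beta$ is $1$ or $2$, and that $\delta$ is small; we have not tried to optimize $\delta$. Some condition on the width is necessary for Corollary \ref{cor}, because in one dimension the edge statistics change at $W\sim N^{5/6}$ \cite{Sod}. Whether Theorem \ref{main} holds down to that width is left open.

\begin{thebibliography}{99}
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B 402 (1993) 613.
\bibitem{Bee} C.W.J. Beenakker, \emph{Universality of Br\'ezin and Zee's spectral correlator}, arXiv:cond-mat/9310010.
\bibitem{Joh} K. Johansson, Duke Math. J. 91 (1998) 151.
\bibitem{AS} B.L. Altshuler and B.I. Shklovskii, Sov. Phys. JETP 64 (1986) 127.
\bibitem{JPB} R.A. Jalabert, J.-L. Pichard and C.W.J. Beenakker, \emph{Long-range energy-level interaction in small metallic particles}, arXiv:cond-mat/9302029.
\bibitem{EK} L. Erd\H os and A. Knowles, \emph{The Altshuler-Shklovskii formulas for random band matrices I, II}, arXiv:1309.5106, arXiv:1309.5107.
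\bibitem{AZ} G.W. Anderson and O. Zeitouni, Probab. Theory Related Fields 134 (2006) 283.
\bibitem{LX} Y. Li and Y. Xu, \emph{On fluctuations of global and mesoscopic linear statistics of generalized Wigner matrices}, arXiv:2001.08725.
\bibitem{Sod} S. Sodin, Ann. of Math. 172 (2010) 2223.
\bibitem{BYY} P. Bourgade, H.-T. Yau and J. Yin, Comm. Pure Appl. Math. 73 (2020) 1526.
\bibitem{YY} H.-T. Yau and J. Yin, \emph{Delocalization of one-dimensional random band matrices}, arXiv:2501.01718.
\bibitem{ER} L. Erd\H os and V. Riabov, \emph{The zigzag strategy for random band matrices}, arXiv:2506.06441.
\bibitem{FG} A. Figalli and A. Guionnet, Acta Math. 217 (2016) 81.
\bibitem{Bou} P. Bourgade, \emph{Extreme gaps between eigenvalues of Wigner matrices}, arXiv:1812.10376.
\bibitem{BB} G. Ben Arous and P. Bourgade, Ann. Probab. 41 (2013) 2648.
\bibitem{FTW} R. Feng, G. Tian and D. Wei, Geom. Funct. Anal. 29 (2019) 1794.
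\bibitem{EKYY} L. Erd\H os, A. Knowles, H.-T. Yau and J. Yin, \emph{The local semicircle law for a general class of random matrices}, Electron. J. Probab. 18 (2013), no. 59; arXiv:1212.0164.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Comm. Math. Phys. 388 (2021) 1005.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Geom. Funct. Anal. 25 (2015) 256.
\bibitem{BEYY} P. Bourgade, L. Erd\H os, H.-T. Yau and J. Yin, \emph{Fixed energy universality for generalized Wigner matrices}, arXiv:1407.5606.
\bibitem{CL} X. Chen and S. Li, \emph{Low-degree hardness rules out eigenvalue tests but not eigenvector tests}, arXiv:2611.34728.
\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, arXiv:1706.09663.
\bibitem{AGZ} G.W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
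\end{thebibliography}
\end{document}
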